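\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Adjoint-equation approach to the mutual information of the nonlinear fiber channel with small dispersion and linearized noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short derivation of the Reznichenko--Guba formulas for the conditional probability density and the mutual information of the noisy nonlinear Schr\"odinger channel, through first order in the dispersion and for any strength of the Kerr nonlinearity. We use their model, in which the noise is linearized and the receiver filter acts in signal-dependent variables. The adjoint equation reduces the calculation to integrals of polynomials along the fiber. The first-order term of the mutual information is one half of that printed in arXiv:2308.01092, and an exactly solvable case confirms this factor. For band-limited periodic inputs with a continuous density supported on a compact set of signals without zeros, we also prove that the remainder, averaged over the position of the sampling grid, is of second order. For other continuous densities of finite power and entropy the formula is obtained term by term, as in the original work.
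\end{abstract}

\section{Introduction}

For a linear channel with Gaussian noise, Shannon \cite{Shannon} showed that the capacity is proportional to $\log(1+R_{sn})$, where $R_{sn}$ is the signal-to-noise ratio. In an optical fiber the signal deforms the noise that travels with it, and this ratio no longer determines the transmitted information. The standard description \cite{Haus} is the nonlinear Schr\"odinger equation (NLSE)
\begin{equation}\label{NLSE}
\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad 0\le z\le L,
\end{equation}
with second dispersion $\beta$, Kerr coefficient $\gamma>0$ and additive Gaussian noise $\eta$.

At $\beta=0$ different instants decouple, and the resulting channel has been studied in detail \cite{Mecozzi,YK,TRKT}. Reznichenko and Terekhov \cite{RT} treated small $\beta$ by solving the linearized stochastic equation perturbatively. They found the first corrections to the correlators of a pulse train recovered by backward propagation.

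Reznichenko and Guba \cite{RG} considered general input signals and a receiver of finite bandwidth. They obtained the conditional probability density functional (PDF) and the mutual information through first order in $\beta$, at leading order in $1/R_{sn}$. Their derivation solves the boundary problem for the saddle point of a path integral by means of a Green function. It then computes eleven coefficients of the action, transforms them into eleven others, and integrates out the unobserved harmonics.

Here we derive their result without these steps. The variance of any observed harmonic is the squared norm of a solution of the adjoint equation. Its derivative in $\beta$ involves only two solutions at $\beta=0$, and these are polynomials in $z$ of degrees one and three. Measuring the noise relative to the exact phase of the signal removes most of the remaining algebra, so that the whole calculation can be checked by hand.

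The model and the functional $R[X]$ in our answer are due to \cite{RG}, and the tools are known. Linearized noise and its covariance are used in \cite{RT,HMGK}. The relation of the low-noise mutual information to the normalization factor, or to the covariance determinant, appears in \cite{TRT,KM}. Conservation of entropy by the noiseless flow is used in \cite{RG,YKK}. The amplitude--phase equations are Madelung's \cite{Madelung}, and the adjoint method is the usual one of sensitivity analysis. Our contribution is the short calculation obtained by combining them.

The statement itself needs one correction: the first-order terms of the normalization factor and of the mutual information in \cite{RG} must be multiplied by $1/2$. All our comparisons refer to the arXiv text of \cite{RG}; we have not checked the journal version. As in that work, the linearization of the noise and the signal-dependent filter are part of the model.

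Section 2 specifies the model. Section 3 contains the main calculation, which gives the conditional PDF for periodic inputs with smooth amplitude and phase. In Section 4 we deduce the mutual information for band-limited inputs. Its remainder is estimated when the input density is continuous and supported on a compact set of signals without zeros. Section 5 evaluates the first-order coefficient for the Gaussian input of \cite{RG}, with the regularization of derivatives used there. Appendix A discusses the factor $1/2$.

\section{Model of the channel}

\subsection{Propagation of the signal}

Time runs over a circle of length $T$, as in the discrete Fourier analysis of \cite{RG}. A dot denotes $\partial_t$. We identify complex functions with pairs of real ones and use the real scalar product
\[
(g,h)=\re\int_T\bar g h\,dt .
\]
Let $\Phi$ solve \eqref{NLSE} with $\eta=0$ and $\Phi(0,t)=X(t)$. The leading order in $1/R_{sn}$ is the channel $Y=\Phi(L,\cdot)+h(L,\cdot)$, where
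\begin{equation}\label{lin}
\partial_zh+i\beta\ddot h-i\gamma\left(2|\Phi|^2h+\Phi^2\bar h\right)=\eta,\qquad h(0,t)=0 .
\end{equation}
The action in \cite{RG} is the squared norm of the left-hand side of \eqref{NLSE}, so keeping its quadratic part around $\Phi$ amounts to \eqref{lin}. The noise is circular and white,
\[
\langle\eta(z,t)\bar\eta(z',t')\rangle=Q\,\delta(z-z')\delta(t-t').
\]
We only pair $h$ with smooth functions, and so the auxiliary noise bandwidth of \cite{RG} can be taken infinite from the start.

\subsection{Receiver model}

Write $X=\rho e^{i\phi}$ and put
\begin{equation}\label{kchi}
\mu=\gamma L\rho^2,\qquad k=\frac1{\sqrt{1+\mu^2/3}},\qquad \chi=\frac\pi4+\frac12\arctan\frac{\mu k}3 .
\end{equation}
The filter of \cite{RG} acts on the function $\tilde Y$ given by
\begin{equation}\label{tildeY}
x+iy=e^{-i(\phi+\mu)}h(L,t),\qquad \tilde Y=e^{i\chi}\left[x+ik(y-\mu x)\right].
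\end{equation}
Indeed, $(x,y)$ is obtained from $(\re\tilde Y,\im\tilde Y)$ by the matrix
\[
\begin{pmatrix}\cos\chi&\sin\chi\\ \mu\cos\chi-k^{-1}\sin\chi&\mu\sin\chi+k^{-1}\cos\chi\end{pmatrix},
\qquad \cos2\chi=-\frac{\mu}{\sqrt{9+4\mu^2}},
\]
which is the matrix in eq.~(41) of \cite{RG}.

Let $M_d$ be odd, $\tilde\delta_t=T/M_d$ and $W_d=2\pi/\tilde\delta_t$. The receiver band $\mathcal B$ is the complex span of the $M_d$ periodic harmonics $e^{i\omega t}$ with $|\omega|<W_d/2$. The mean of $\omega^2$ over them is
\[
\omega_d^2=\frac{W_d^2}{12}\left(1-M_d^{-2}\right),
\]
approximated in \cite{RG} by $W_d^2/12$. The receiver keeps the orthogonal projection $\tilde Y_d$ of $\tilde Y$ onto $\mathcal B$.

An element of $\mathcal B$ is determined by its samples at $t_j=\tau+j\tilde\delta_t$, $0\le j<M_d$, and
\begin{equation}\label{Parseval}
\int_T\bar gh\,dt=\tilde\delta_t\sum_j\bar g(t_j)h(t_j),\qquad g,h\in\mathcal B .
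\end{equation}
Densities and entropies refer to Lebesgue measure on the samples. By \eqref{Parseval}, this measure on $\mathcal B$ does not depend on $\tau$. The output $Y_d\in\mathcal B$ is obtained by undoing \eqref{tildeY} on the grid:
\begin{equation}\label{Yd}
Y_d(t_j)=\Phi(L,t_j)+B_j\tilde Y_d(t_j),\qquad \det B_j=1/k(t_j),
\end{equation}
where $B_j$ inverts the real-linear map $h\mapsto\tilde Y$ at $t_j$. Notice that the filter depends on $X$. We make no claim about a receiver that filters $Y$ itself.

In \cite{RG} sums over the grid are replaced by time integrals. We make this step exact by averaging the mutual information over the grid position $\tau\in[0,\tilde\delta_t]$. For a stationary input this average has no effect.

\subsection{Input signal}

For the conditional PDF we assume only that $\rho\ge0$ and $e^{i\phi}$ are smooth and periodic. For the mutual information we take $X\in\mathcal B$, so that input and output have the same number of degrees of freedom, as the inversion of the noiseless map in \cite{RG} requires. The input density is $P_X$ and its entropy is $H_X$.

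We put $s=z/L$ and expand in $\epsilon=\beta L$ with $T,M_d,\gamma,L$ fixed. These are ordinary Taylor expansions, for the following standard reason. The group $e^{-i\epsilon s\partial_t^2}$ is isometric in every Sobolev space, these spaces are algebras from order one on, and at $\epsilon=0$ the solution $\Phi=Xe^{i\mu s}$ exists for $0\le s\le1$. Apply Duhamel's formula and Gronwall's inequality to the equation and to its difference quotients in the parameters. They show that, for small $\epsilon$, $\Phi$ exists on the same interval and depends smoothly on $\epsilon$ and $X$, each $\epsilon$-derivative costing two $t$-derivatives. The same holds for the homogeneous equation \eqref{lin} and its adjoint with smooth data. In particular, the remainders below are uniform when $\rho$, $e^{i\phi}$ and their derivatives stay bounded.

\section{Conditional probability density functional}

Since \eqref{lin} is linear, $\tilde Y_d$ is a centered Gaussian vector for each $X$. For $g\in\mathcal B$ we have $(g,\tilde Y_d)=(g,\tilde Y)$, so it suffices to find the variance of this number. At first we assume $\rho>0$.

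\subsection{The adjoint representation of the covariance}

Write $\Phi=re^{i\vartheta}$ and $n=\gamma Lr^2$. The noiseless equation becomes
\begin{equation}\label{Madelung}
\partial_sn=2\epsilon\,\partial_t(n\dot\vartheta),\qquad \partial_s\vartheta=n+\epsilon\left(\dot\vartheta^2-\ddot r/r\right).
\end{equation}
At $\epsilon=0$ we have $n=\mu$ and $\vartheta=\phi+s\mu$. Hence, up to $O(\epsilon^2)$, $n=\mu+\epsilon n_1$ and $\vartheta|_{s=1}=\phi+\mu+\epsilon\vartheta_1$, where
\begin{equation}\label{n1}
n_1=\partial_t\left(2s\mu\dot\phi+s^2\mu\dot\mu\right),\qquad
\vartheta_1=\int_0^1\left[n_1+(\dot\phi+s\dot\mu)^2\right]ds-\frac{\ddot\rho}\rho .
\end{equation}
Substitute $h=e^{i\vartheta}w$ in \eqref{lin} and use the second equation of \eqref{Madelung}. This gives $\partial_sw=Gw+\tilde\eta$, with
\begin{equation}\label{G}
Gw=2in\re w+\epsilon(\mathcal D-i\mathcal H)w,\qquad
\mathcal D=2\dot\vartheta\partial_t+\ddot\vartheta,\qquad \mathcal H=\partial_t^2-\frac{\ddot r}r .
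\end{equation}
The real and imaginary parts of $\tilde\eta=Le^{-i\vartheta}\eta$ are independent white noises in $(s,t)$ of intensity $QL/2$. From now on $\mathcal D$ and $\mathcal H$ are evaluated at $\epsilon=0$, so that $G=G_0+\epsilon G_1+O(\epsilon^2)$ with
\[
G_0w=2i\mu\re w,\qquad G_1w=-i\mathcal Hw+\mathcal Dw+2in_1\re w .
\]

For $g\in\mathcal B$ define real functions $a,b,c$ by
\begin{equation}\label{abc}
a+ib=e^{-i\chi}g,\qquad c=kb .
\end{equation}
By \eqref{tildeY}, $(g,\tilde Y)=(\ell,x+iy)$ with $\ell=a-\mu c+ic$. Let $\lambda$ solve the adjoint problem
\[
\partial_s\lambda=-G^*\lambda,\qquad \lambda(1)=e^{-i(\vartheta|_{s=1}-\phi-\mu)}\ell .
\]
Then $(g,\tilde Y)=(\lambda(1),w(1))=\int_0^1(\lambda,\tilde\eta)\,ds$, and therefore
\begin{equation}\label{var}
\left\langle(g,\tilde Y)^2\right\rangle=\frac{QL}2\int_0^1\|\lambda\|^2ds .
\end{equation}

Expand $\lambda=\lambda_0+\epsilon\lambda_1+O(\epsilon^2)$, and let $m$ solve $\partial_sm=G_0m+\lambda_0$, $m(0)=0$. The components of $\lambda_0=\lambda_u+i\lambda_v$ and $m=m_u+im_v$ are
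\begin{equation}\label{poly}
\begin{aligned}
\lambda_u&=a-(2s-1)\mu c,& m_u&=sa+s(1-s)\mu c,\\
\lambda_v&=c,& m_v&=s^2\mu a+sc+\left(s^2-\tfrac23s^3\right)\mu^2c .
\end{aligned}
\end{equation}
In particular, $\int_0^1|\lambda_0|^2ds=a^2+(1+\mu^2/3)c^2=|g|^2$. We do not need to solve for $\lambda_1$. Its equation $\partial_s\lambda_1=-G_0^*\lambda_1-G_1^*\lambda_0$ implies
\[
\partial_s(\lambda_1,m)=(\lambda_1,\lambda_0)-(\lambda_0,G_1m),
\]
and $\lambda_1(1)=-i\vartheta_1\ell$. Integrating over $s$, we obtain
\begin{align}
\int_0^1\|\lambda\|^2ds&=\|g\|^2+2\epsilon V[g]+O(\epsilon^2)\|g\|^2,\label{expand}\\
V[g]&=\int_0^1(\lambda_0,G_1m)\,ds-\big(i\vartheta_1\ell,m(1)\big).\label{Vdef}
\end{align}

\subsection{The first order in the dispersion}

We insert \eqref{poly} in \eqref{Vdef}. For real functions write $\{u,v\}=u\dot v-v\dot u$. The operator $\mathcal H$ is symmetric, and $\ddot\rho/\rho=\ddot\mu/(2\mu)-\dot\mu^2/(4\mu^2)$. Integration by parts gives
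\begin{gather}
E[u]:=\big(u,\mathcal H(\mu u)\big)=\int_T\left(\frac{\dot\mu^2}{4\mu}u^2-\mu\dot u^2\right)dt,\label{E}\\
\big(u,\mathcal H(\mu v)\big)-\big(v,\mathcal H(\mu u)\big)=\int_T\dot\mu\{u,v\}\,dt,\nonumber\\
(u,\mathcal Dv)=\int_T(\dot\phi+s\dot\mu)\{u,v\}\,dt.\nonumber
\end{gather}

The term $-i\mathcal H$ of $G_1$ contributes $(\lambda_u,\mathcal Hm_v)-(\lambda_v,\mathcal Hm_u)$. Its integral over $s$ is
\begin{align*}
&\Big(a,\mathcal H\big[\tfrac13\mu a+\tfrac12c+\tfrac16\mu^2c\big]\Big)
-\Big(\mu c,\mathcal H\big[\tfrac16\mu a+\tfrac16c+\tfrac1{15}\mu^2c\big]\Big)
-\Big(c,\mathcal H\big[\tfrac12a+\tfrac16\mu c\big]\Big)\\
&\qquad=\tfrac13E[a]-\tfrac13E[c]-\tfrac1{15}E[\mu c]+\tfrac16\int_T\dot\mu\{a,\mu c\}\,dt .
\end{align*}
The other two terms of $G_1$ produce no derivatives of $a$ or $c$, because
\begin{align*}
\{\lambda_u,m_u\}+\{\lambda_v,m_v\}&=2\dot\mu\left[s^2ac+\left(s^2-\tfrac23s^3\right)\mu c^2\right],\\
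2n_1\lambda_vm_u&=2n_1\left[s\,ac+s(1-s)\mu c^2\right].
\end{align*}
Multiply the first line by $\dot\phi+s\dot\mu$, add the second, and integrate over $s$. The result is $p\,ac+q\,\mu c^2$, where
\begin{equation}\label{pq}
\begin{aligned}
p&=\tfrac23\dot\mu\dot\phi+\tfrac12\dot\mu^2+\partial_t\left(\tfrac43\mu\dot\phi+\tfrac12\mu\dot\mu\right),\\
q&=\tfrac13\dot\mu\dot\phi+\tfrac7{30}\dot\mu^2+\partial_t\left(\tfrac13\mu\dot\phi+\tfrac1{10}\mu\dot\mu\right).
\end{aligned}
\end{equation}
Finally, the last term of \eqref{Vdef} has the integrand $\vartheta_1(\lambda_vm_u-\lambda_um_v)|_{s=1}$. Altogether,
\begin{equation}\label{V}
\begin{aligned}
V[g]={}&\tfrac13E[a]-\tfrac13E[c]-\tfrac1{15}E[\mu c]\\
&+\int_T\left[\tfrac16\dot\mu\{a,\mu c\}+p\,ac+q\,\mu c^2+\mu\vartheta_1\left(b^2-a^2+\tfrac23\mu ac\right)\right]dt .
\end{aligned}
\end{equation}

The amplitude occurs in denominators only through $\dot\mu^2/\mu=4\gamma L\dot\rho^2$ and $\mu\ddot\rho/\rho=\gamma L\rho\ddot\rho$, both of which are smooth. The variance is also smooth in $\epsilon$ and $\rho$, since $e^{i\vartheta}\lambda$ solves the adjoint of \eqref{lin} with data $e^{i(\phi+\mu)}\ell$. Replacing $\rho$ by $\rho+\delta$ and letting $\delta\to0$ therefore extends the expansion of the variance to $\rho\ge0$.

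\subsection{The normalization factor and the result for the PDF}

Let $V$ also denote the symmetric operator of the form \eqref{V} on the $2M_d$-dimensional real space $\mathcal B$. By \eqref{var} and \eqref{expand}, the covariance of $\tilde Y_d$ is $\frac{QL}2\Sigma$ with $\Sigma=1+2\epsilon V+O(\epsilon^2)$. Its density is thus $\tilde\Lambda_d\exp[-(\tilde Y_d,\Sigma^{-1}\tilde Y_d)/(QL)]$, where
\begin{equation}\label{logdet}
\ln\tilde\Lambda_d-M_d\ln\frac{\tilde\delta_t}{\pi QL}=-\frac12\ln\det\Sigma=-\epsilon\Tr V+O(\epsilon^2).
\end{equation}

We take the trace in the orthonormal basis formed by the pairs $g=T^{-1/2}e^{i\omega t}$ and $ig$. With $\alpha=\omega t-\chi$, the corresponding functions $a+ib$ are $T^{-1/2}e^{i\alpha}$ and $iT^{-1/2}e^{i\alpha}$. Apart from the factor $1/T$, summation over a pair makes the replacements
\[
a^2,\,b^2\to1,\qquad ab,\,b\dot b\to0,\qquad \dot a^2,\,\dot b^2\to\dot\alpha^2,\qquad \{a,b\}\to2\dot\alpha .
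\]
Thus $p$ and $\vartheta_1$ drop out. Since $\frac13-\frac13k^2-\frac1{15}\mu^2k^2=\frac2{45}\mu^2k^2$, we find
\begin{equation}\label{pair}
\begin{aligned}
V[g]+V[ig]=\int_T\frac{dt}T\bigg[&\frac{2\mu k^2}{45}\left(\frac{\dot\mu^2}{4}-\mu^2\dot\alpha^2\right)+\frac\mu3\dot k^2+\frac\mu{15}\big(\partial_t(\mu k)\big)^2\\
&+\frac{\mu k}3\dot\mu\dot\alpha+\mu k^2q\bigg].
\end{aligned}
\end{equation}
Averaging over the $M_d$ frequencies turns $\dot\alpha$ into $-\dot\chi$ and $\dot\alpha^2$ into $\omega_d^2+\dot\chi^2$. Put $d_1=3+\mu^2$ and $d_2=9+4\mu^2$. From \eqref{kchi},
\[
k^2=\frac3{d_1},\qquad \dot k=-\frac{\mu k^3}3\dot\mu,\qquad \partial_t(\mu k)=k^3\dot\mu,\qquad \dot\chi=\frac{3k}{2d_2}\dot\mu .
\]
Integrating by parts the term of $q$ that contains $\partial_t(\mu\dot\mu)$, we get
\begin{equation}\label{trace}
\frac{\Tr V}{M_d}=\int_T\frac{dt}T\left[-\frac{2\mu^3}{15d_1}\omega_d^2+\frac{\partial_t(\mu^2\dot\phi)}{d_1}+\frac12f(\mu)\dot\mu^2\right].
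\end{equation}
Here, with the terms in the order in which they occur in \eqref{pair},
\[
\frac{f(\mu)}{2\mu}=\frac1{30d_1}-\frac{9\mu^2}{10d_1^2d_2^2}+\frac{\mu^2}{d_1^3}+\frac9{5d_1^3}-\frac3{2d_1d_2}+\frac7{10d_1}-\frac{3(3-\mu^2)}{10d_1^2}.
\]
Over the denominator $30d_1^3d_2^2$ the numerator is $(171+162\mu^2+31\mu^4)d_2^2-45d_1^2d_2-27\mu^2d_1$, so that
\begin{equation}\label{f}
f(\mu)=\frac{\mu\left(10206+21303\mu^2+15399\mu^4+4644\mu^6+496\mu^8\right)}{15(3+\mu^2)^3(9+4\mu^2)^2}.
\end{equation}
Adding $\int_T\ddot\phi\,dt/T=0$ to \eqref{trace} gives $\Tr V=-\frac12M_dR[X]$, where
\begin{equation}\label{R}
R[X]=\int_T\frac{dt}T\left[\frac{4\mu^3\,\omega_d^2}{15(3+\mu^2)}-\frac{4\mu\dot\mu\dot\phi+2(3+2\mu^2)\ddot\phi}{3+\mu^2}-f(\mu)\dot\mu^2\right]
\end{equation}
is the functional in eq.~(55) of \cite{RG}. We have proved the following result.

\begin{theorem}\label{thm1}
In the linearized model of Section 2, let $\rho\ge0$ and $e^{i\phi}$ be smooth and periodic. For small $\beta$, the conditional PDF of $\tilde Y_d$ is the Gaussian density
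\begin{gather}
\tilde P_d[\tilde Y_d|X]=\tilde\Lambda_d\exp\left(-\frac{\|\tilde Y_d\|^2-2\beta L\,V[\tilde Y_d]+O(\beta^2)\|\tilde Y_d\|^2}{QL}\right),\label{PDF}\\
\ln\tilde\Lambda_d=M_d\ln\frac{\tilde\delta_t}{\pi QL}+\frac{\beta L}2M_dR[X]+O(\beta^2),\label{Lambda}
\end{gather}
with $V$ and $R$ given by \eqref{V} and \eqref{R}. The remainders do not depend on $Q$.
\end{theorem}

\section{Mutual information}

We now compute $I_{P_X}=H_Y-H_{Y|X}$ for the output \eqref{Yd}. Let $P_X$ be continuous and supported on a compact set of signals in $\mathcal B$ without zeros. The remainders in Theorem~\ref{thm1} are uniform on this set. The conditional law is Gaussian, so \eqref{Yd} gives
\begin{equation}\label{HYX}
H_{Y|X}=M_d-\big\langle\ln\tilde\Lambda_d\big\rangle_{P_X}+\sum_j\Big\langle\ln\sqrt{1+\mu^2(t_j)/3}\Big\rangle_{P_X}.
\end{equation}

For the output entropy we follow \cite{RG}, where Laplace's method and Liouville's theorem are invoked, and supply the details. Let $F(X)\in\mathcal B$ have the samples $\Phi(L,t_j)$. At $\epsilon=0$ the map $F$ multiplies each sample by $e^{i\mu(t_j)}$ and is a diffeomorphism. For small $\epsilon$ it is $C^1$-close to this map, and hence is an embedding of a ball containing the support of $P_X$. Thus $F(X)$ has a continuous, compactly supported density $P_0$. The output density is
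\[
P_{out}(Y_d)=\int P_0\big(Y_d-\sqrt Q\,\zeta\big)\,\mathcal N_{Y_d-\sqrt Q\,\zeta}(\zeta)\,d\zeta ,
\]
where $\mathcal N_{F(X)}$ is the Gaussian density of $(Y_d-F(X))/\sqrt Q$ given $X$. Its covariance does not depend on $Q$, and is continuous and positive definite on the support of $P_0$. Consequently $P_{out}\to P_0$ pointwise as $Q\to0$, and $P_{out}\le Ce^{-\|Y_d\|^2/C}$ uniformly in $\tau$ and small $Q$. Dominated convergence yields
\begin{equation}\label{HY}
\lim_{Q\to0}H_Y=H_X+\big\langle\ln|\det F'(X)|\big\rangle_{P_X}.
\end{equation}

Since $F$ includes sampling, we use the local form of Liouville's theorem. The Kerr term of \eqref{lin} acts at each $t$ by a traceless real $2\times2$ matrix, and so preserves area. Two solutions of the homogeneous equation therefore satisfy
\[
\partial_s\im(\bar h_1h_2)=\epsilon\,\partial_t\re\big(h_2\partial_t\bar h_1-\bar h_1\partial_th_2\big).
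\]
Take their initial values from a fixed real basis of $\mathcal B$, integrate over $s$, and sum over the grid using \eqref{Parseval}. We obtain $(F')^{\mathsf T}JF'=J+\epsilon N_\tau$, where $J$ is the matrix of the form $\im\int_T\bar h_1h_2\,dt$. The entries of $N_\tau$ are bounded. They are grid sums of time derivatives of periodic functions, so their averages over $\tau$ vanish. It follows that
\[
\ln|\det F'|=\tfrac\epsilon2\Tr\left(J^{-1}N_\tau\right)+O(\epsilon^2)
\]
has average $O(\epsilon^2)$. Subtracting \eqref{HYX} from $H_Y$, averaging over $\tau$, and using \eqref{Lambda} and \eqref{HY}, we arrive at the main formula.

\begin{theorem}\label{thm2}
In the linearized model of Section 2, let $P_X$ be a continuous density on $\mathcal B$ supported on a compact set of signals without zeros. For small $\beta$, the mutual information averaged over the grid position satisfies
\begin{equation}\label{I}
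\begin{aligned}
\lim_{Q\to0}\left[I_{P_X}-M_d\ln\frac{\tilde\delta_t}{\pi eQL}\right]
={}&H_X-M_d\left\langle\int_T\frac{dt}T\ln\sqrt{1+\mu^2/3}\right\rangle_{P_X}\\
&+\frac{\beta L}2M_d\big\langle R[X]\big\rangle_{P_X}+O(\beta^2).
\end{aligned}
\end{equation}
\end{theorem}

In \cite{RG} the expansion is averaged term by term, without a bound on the remainder. In that sense \eqref{I} extends to every continuous density on $\mathcal B$ with finite power and finite entropy. Indeed, the signals with a zero form a closed null set, since they fill a one-parameter family of subspaces of real codimension two. Multiply $P_X$ by continuous cutoffs that are compactly supported off this set and increase to one, and normalize. Theorem~\ref{thm2} applies to each resulting density. After integration by parts the phase terms of \eqref{R} become $-4\mu^3\dot\mu\dot\phi/(3+\mu^2)^2$. Since $\dot\mu^2+4\mu^2\dot\phi^2=4\gamma L\mu|\dot X|^2$ and $\mu f(\mu)$ is bounded, we have $|R[X]|\le C\|X\|^2$ on $\mathcal B$. By dominated convergence, the three explicit terms of \eqref{I} tend to their values for $P_X$. We do not claim that the remainder is uniform in the cutoff.

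\section{Mutual information for the Gaussian input signal distribution}

The example in \cite{RG} is the circular Gaussian process on $[-T/2,T/2]$ with covariance
\[
\langle X(t)\bar X(t')\rangle=2\xi P\,\frac{\sinh\Omega(T/2+t)\,\sinh\Omega(T/2-t')}{\sinh2\xi},\qquad t\le t'.
\]
Here $\Omega=2\xi/T$, and the condition $2\xi\coth2\xi=3$ makes $P$ the average power. The paths are not differentiable, so Theorem~\ref{thm2} does not apply to them. As in \cite{RG}, we only evaluate the coefficient $\langle R\rangle$. For this purpose $\dot X$ is a forward difference of step $\delta\to0$, $\dot\mu=2\gamma L\re(\bar X\dot X)$, and the divergence is expressed through $W_X^2=\int_T\langle|\dot X|^2\rangle\,dt/(PT)$.

The variable $\zeta=|X(t)|^2/(\xi P)$ is exponential; let $\nu(t)$ be its mean. The substitution $e^\theta=\sinh\Omega(T/2+t)/\sinh\Omega(T/2-t)$ gives $dt/(T\nu)=d\theta/(4\xi)$ and $1/\nu=(\cosh2\xi+\cosh\theta)/\sinh2\xi$. The time-averaged density of $\zeta$ is therefore
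\[
\varpi(\zeta)=\int_T\frac{dt}{T\nu}e^{-\zeta/\nu}=\frac1{2\xi}\,e^{-\zeta\coth2\xi}K_0\!\left(\frac\zeta{\sinh2\xi}\right),
\]
where $K_0(u)=\int_0^\infty e^{-u\cosh\theta}d\theta$ is the modified Bessel function.

The phase terms of $R$ are odd under $X\to\bar X$ and average to zero. For the last term use the Gaussian regression $\dot X=\sigma X+Z$, with $\sigma$ real and $Z$ circular and independent of $X(t)$. It gives
\[
\langle\dot\mu^2\,|\,X(t)\rangle=4\sigma^2\mu^2+2\gamma L\mu\langle|Z|^2\rangle .
\]
At each interior $t$ the covariance shows that $\sigma$ stays bounded, while $\delta\langle|\dot X|^2\rangle$ and $\delta\langle|Z|^2\rangle$ both tend to $2\xi P\Omega$. Moreover, $\delta\langle|\dot X|^2\rangle$ is uniformly bounded and $f(\mu)\dot\mu^2\le C|\dot X|^2$, so we may pass to the limit under the time integral. With $\tilde\gamma=\gamma LP$ and $\mu=\tilde\gamma\xi\zeta$, the first-order term per harmonic is
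\begin{gather}
\frac{\beta L}2\langle R\rangle=\frac{\beta L}2\Big[(1-M_d^{-2})W_d^2\,I_d-W_X^2\big(I_X+o(1)\big)\Big],\\
I_d=\int_0^\infty\frac{\mu^3\,\varpi(\zeta)}{45(3+\mu^2)}\,d\zeta,\qquad
I_X=2\tilde\gamma\int_0^\infty\mu f(\mu)\,\varpi(\zeta)\,d\zeta .
\end{gather}
These are the functions $I_d(\tilde\gamma)$ and $I_X(\tilde\gamma)$ of \cite{RG}. The common factor $1/2$ changes neither the sign of the correction nor the position of its extrema.

\section{Conclusion}

Within the linearized model of \cite{RG}, the first dispersion correction to the conditional PDF follows from the identity \eqref{Vdef} and the polynomials \eqref{poly}. The correction to the mutual information is given by the trace of the resulting quadratic form. This recovers the formula of \cite{RG}, with its first-order term halved, and bounds the remainder under the hypotheses of Theorem~\ref{thm2}. We have not estimated the error of linearizing the noise, or compared the signal-dependent filter with a fixed one.

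\section*{Appendix A}

Here we locate the factor $1/2$ and check it independently. The proofs above do not use this appendix.

Eq.~(55) of \cite{RG} has $\beta LM_dR$ where \eqref{Lambda} has $\frac12\beta LM_dR$. The difference comes from a Gaussian moment in Appendix B of \cite{RG}. The functions $y_1=\re\tilde Y$ and $y_2=\im\tilde Y$ are real, with leading-order weight $\exp[-\int_T(y_1^2+y_2^2)\,dt/(QL)]$. Each of their Fourier coefficients thus has mean square modulus $QL/(2T)$, whereas the value $QL/T$ is used there.

For a constant input, \eqref{G} can be solved exactly. Each of the $M_d$ real harmonics $1,\cos\omega t,\sin\omega t$ carries an independent two-component system with
\[
G=\begin{pmatrix}0&-\epsilon\omega^2\\2\mu+\epsilon\omega^2&0\end{pmatrix},\qquad
e^{sG}=\cos\kappa s+G\,\frac{\sin\kappa s}\kappa,
\]
where $\kappa^2=\epsilon\omega^2(2\mu+\epsilon\omega^2)$. In units of $QL/2$, its covariance has determinant
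\[
\det\int_0^1e^{sG}e^{sG^{\mathsf T}}ds=1+\frac{\mu^2}{\kappa^2}\left(1-\frac{\sin^2\kappa}{\kappa^2}\right)
=1+\frac{\mu^2}3-\frac4{45}\mu^3\epsilon\omega^2+O(\epsilon^2).
\]
The first-order term of $-\frac12\ln\det$ is $\frac{\epsilon\omega^2}2\cdot\frac{4\mu^3}{15(3+\mu^2)}$. Summation over the harmonics gives $\frac12\beta LM_dR$, in agreement with \eqref{Lambda}.

\end{document}
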